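# Complete Persistency in Smoothed Polynomial Time for Fully Connected Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistency methods prove that certain labels of a graphical model occur in no optimal solution. When the unary terms are weak, they may decide no label at all. We show that in fully connected models, any fixed positive level of noise in the unary terms makes it possible to decide every label in expected polynomial time. The interactions are arbitrary bounded functions of any fixed order. Our algorithm is deterministic and correct on every input. At relative noise level $1/\phi$ it lists all local minima of the energy, and hence all global ones, in expected time $n^{O(\phi^2)}$. The exponent is optimal up to a constant factor for listing local minima. Under the randomized exponential time hypothesis it is optimal up to a factor $O(\log\phi)$ for finding one global minimum. We also give a bound for arbitrary graphs in terms of the Frobenius norm of the interactions.

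## 1 Introduction

Maximum a posteriori (MAP) inference in a pairwise graphical model with $n$ nodes is the problem

$$\min_{x}\ E_f(x):=\sum_{u} f_u(x_u)+\sum_{uv} f_{uv}(x_u,x_v),\tag{1}$$

where each $x_u$ takes one of $k$ *labels*. Since (1) is NP-hard, *persistency* methods settle for a part of the answer: they eliminate labels that provably belong to no minimizer. Shekhovtsov, Swoboda and Savchynskyy [1] compute the largest such elimination within a class certified by a linear programming (LP) relaxation. On their random instances, the average share of eliminated labels ranges from 87% down to 7%, depending on the family. This leaves a basic question. When interactions dominate the unary terms and the relaxation is loose, can a polynomial algorithm still certify the solution of a typical instance?

We answer it for *fully connected* models, such as the dense conditional random fields used in segmentation [7]. In the usual normalization, each pairwise term has size $O(1/n)$, so that the total interaction at a node is $O(1)$. An adversary chooses all terms, and independent noise of magnitude $\sigma$ is then added to the unary terms. The noise may come from the data, or it may be added on purpose, as in perturb-and-MAP sampling [8, 9]. We prove that for every fixed $\sigma>0$ the perturbed problem can be solved exactly in expected polynomial time.

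### 1.1 Related Work

**Persistency criteria** include dead-end elimination [4], roof duality [5] and auxiliary submodular problems [6]. They are unified and extended by the relaxed-improving substitutions of [1, 2, 3]. A strictly relaxed-improving substitution never eliminates a label in the support of an optimal LP solution [2]. Example 2.2 shows that in our setting this can exclude every label.

**Approximation schemes for dense problems** originate in the exhaustive sampling of Arora, Karger and Karpinski [10]. Karpinski and Schudy [11] refine a sampled solution by fixing its clear-cut variables. Both ideas are used here. These schemes approximate the optimal value and do not certify labels.

**Stability assumptions** do give exact algorithms. The closest result to ours is due to Bilu, Daniely, Linial and Saks [12]. They show that a dense Max-Cut instance has polynomially many $(1+\epsilon)$-locally stable cuts, and they find these cuts by sampling. This requires *every* node to prefer its label by a fixed fraction of its degree. Noise does not provide such a margin, since it can leave many nodes close to a tie. For Potts models, LP recovery is known on stable instances [13], and approximate recovery on noisy versions of stable instances [14]. We assume nothing about the solutions of the unperturbed instance.

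**Smoothed analysis** was introduced by Spielman and Teng [15]. Our noise model follows the bounded-density model of Beier and Vöcking [16]. Their polynomial bounds concern problems with pseudo-polynomial algorithms, whereas (1) is strongly NP-hard. Smoothed bounds for Max-Cut and binary constraint problems, such as [17], concern the time needed to reach one local optimum.

### 1.2 Contribution

To our knowledge, we give the first exact algorithm for fully connected models with arbitrary interactions that runs in expected polynomial time at every fixed noise level. It rests on a structural result: the perturbed energy has only polynomially many local minima in expectation. We determine the exponent of this polynomial up to a constant factor. We also prove a nearly matching conditional lower bound on the time of exact inference.

These are complexity results. The constants are large, and we make no claim of practical efficiency.

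## 2 Work Overview

This section defines the model, states the results and sketches the method.

### 2.1 Notation

Let $\mathcal V$ be a set of $n\ge2$ nodes. The number of labels $k\ge2$ and the order $r\ge2$ are fixed, and constants in $O(\cdot)$ may depend on them. We allow the energy

$$E_f(x)=\sum_{u\in\mathcal V}f_u(x_u)+\sum_{\omega\subseteq\mathcal V,\ 2\le|\omega|\le r}f_\omega(x_\omega).$$

The Hamming distance of two labelings is $d(x,y)$, and $[\![\cdot]\!]$ is the Iverson bracket. A *field* $g$ assigns a vector $g_u\in\mathbb R^k$ to each node. The labeling $\hat g$ picks the first minimizer of each $g_u$.

A *context* is a set $c\subseteq\mathcal V$ with $1\le|c|\le r-1$. Its *message* $M_c(x)$ is the field with $M_c(x)_u(a)=f_{c\cup\{u\}}(x_c,a)$ for $u\notin c$, and zero for $u\in c$. The *local field* of $x$ is

$$F(x)_u=f_u+\sum_cM_c(x)_u .$$

A labeling $x$ is a *local minimum* if $x_u$ minimizes $F(x)_u$ for every $u$. Equivalently, no change of a single label lowers the energy. Ties are allowed.

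### 2.2 Smooth Dense Models

It is convenient to multiply the energy of §1 by $n$, so that pairwise terms have size at most one.

**Definition 2.1.** A cost vector is *dense* if $0\le f_\omega\le n^{2-|\omega|}$ whenever $|\omega|\ge2$. For $\phi\ge1$, a *$\phi$-smooth model* consists of fixed dense interactions and independent random vectors $f_u$ such that

$$\Pr\big[f_u(a)-f_u(b)\in I\big]\le\phi/n\tag{2}$$

for all $u$, all $a\ne b$ and every closed interval $I$ of length one.

Arbitrary unary terms plus independent Gaussian, Gumbel or uniform noise of scale $\sigma n$ satisfy (2) with $\phi=\max(1,1/\sigma)$. Discrete noise is also allowed. Without noise, dense cost vectors include all unweighted Max-Cut instances.

**Example 2.2.** Take labels $\{0,1\}$, $n\ge5$ and $f_{uv}=[\![x_u=x_v]\!]$ for all pairs. Let $f_u(0)=0$ and let $f_u(1)$ be uniform on $[-n/4,n/4]$. This model is 2-smooth. Write the relaxed marginal of label 1 at $u$ as $\frac12+\zeta_u$. Up to a constant, the standard LP minimizes

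$$\sum_uf_u(1)\zeta_u+\sum_{uv}|\zeta_u+\zeta_v|.$$

On any triangle, the three pairwise terms sum to at least twice the largest $|\zeta_u|$. Summing over triangles gives $\sum_{uv}|\zeta_u+\zeta_v|\ge\frac{n-1}3\sum_u|\zeta_u|$. Hence $\zeta=0$ is the only minimizer, and no strictly relaxed-improving substitution eliminates a label.

### 2.3 Main Results

Time is counted in arithmetic operations. For rational input, all numbers involved have polynomial length.

**Theorem 2.3 (Complete persistency).** There is a deterministic algorithm, with parameter $\phi$, that outputs all local minima of any dense cost vector. In every $\phi$-smooth model, the expected number of local minima and the expected running time are at most $n^{O(\phi^2)}$.

Comparing the energies of the listed labelings gives all global minimizers. This decides, for every label, whether it belongs to all, some or none of them.

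The lower bounds already hold for $k=r=2$. The *randomized exponential time hypothesis* (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm solves 3-SAT with $N$ variables in time $O(2^{\epsilon N})$.

**Theorem 2.4 (Lower bounds).**

(a) For each fixed $\phi\in\{2,4,8,\dots\}$ there are arbitrarily large $\phi$-smooth models with $\Omega(n^{\phi^2/8})$ local minima in expectation.

(b) Assume rETH. There is $c>0$ such that, for every sufficiently large fixed $\phi$, no algorithm running in time $O(n^{c\phi^2/\log\phi})$ finds a global minimizer with probability at least $3/4$ in all $\phi$-smooth models. This holds for costs with $O(\log n)$ bits.

Thus, under rETH, polynomial time is possible at every fixed relative noise level and impossible if that level tends to zero.

### 2.4 Refinement Algorithm

The algorithm keeps a list of *test labelings* and a radius. Every local minimum is guaranteed to lie within that radius of some member of the list.

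- *Proposal:* Correct the local field of each test labeling by a bounded number of messages, in all possible ways, and minimize node-wise.
- *Verification:* Check that no plausible proposal has too many nodes near a tie. If the check succeeds, the radius can be halved.
- *Pruning:* Keep a well-separated subset of the plausible proposals and repeat.

When verification fails, or the radius becomes constant, the remaining candidates are enumerated. A failure at a large radius is expensive, but its probability is small enough to offset the cost.

### 2.5 Work Outline

In §3 we introduce a measure of near-ties and show that sampling preserves it. In §4 we bound the number of local minima, and in §5 we specify and analyze the algorithm. Lower bounds are given in §6 and arbitrary graphs are treated in §7. Two proofs are deferred to the appendix.

## 3 Sampled Fields

### 3.1 Measuring Near-Ties

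Let $L=\lceil\log_2n\rceil$. The *scales* are the numbers $1,2,4,\dots,2^L$. For a scale $\tau$, define

$$h_\tau(g_u,a)=\log\sum_b e^{(g_u(a)-g_u(b))/\tau},\qquad H_\tau(g,x)=\sum_uh_\tau(g_u,x_u).$$

The value $H_\tau(F(x),x)$ is the negative logarithm of Besag's pseudo-likelihood [18] at temperature $\tau$. We split $H_\tau(g,x)=G_\tau(g)+R_\tau(g,x)$, where

$$G_\tau(g)=H_\tau(g,\hat g),\qquad R_\tau(g,x)=\frac1\tau\sum_u\big(g_u(x_u)-\min g_u\big).$$

Here $G_\tau$ is a soft count of the nodes whose two best labels differ in cost by about $\tau$ or less. For a local minimum, $R_\tau(F(x),x)=0$.

**Proposition 3.1.**

(i) For $T\subseteq\mathcal V$, at most $e^\lambda$ partial labelings $x_T$ satisfy $\sum_{u\in T}h_\tau(g_u,x_u)\le\lambda$.

(ii) If $y_u$ minimizes $g_u$ for all $u$, then $d(x,y)\le\frac32H_\tau(g,x)$.

(iii) $G_\tau(g)$ is nondecreasing in $\tau$.

(iv) If $\varepsilon=\max(g_u-g'_u)-\min(g_u-g'_u)$, then $h_\tau(g'_u,a)\le e^{\varepsilon/\tau}h_\tau(g_u,a)$ for every $a$.

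*Proof.* The numbers $e^{-h_\tau(g_u,a)}$ form a probability distribution on the labels, which gives (i). If $x_u\ne y_u$, then $h_\tau(g_u,x_u)\ge\log2>2/3$, which gives (ii). All exponents in $G_\tau$ are nonpositive, which gives (iii).

For (iv), write $h_\tau(g_u,a)=\log(1+X)$. Passing to $g'_u$ multiplies $X$ by at most $\gamma=e^{\varepsilon/\tau}\ge1$, and $\log(1+\gamma X)\le\gamma\log(1+X)$. ∎

### 3.2 Sampling the Difference of Two Labelings

Give a context the weight $w_c=n^{1-|c|}$. The contexts containing a given node have total weight at most $r$. For a dense cost vector, the field

$$D_c(x,y)=\big(M_c(x)-M_c(y)\big)/w_c$$

has entries in $[-1,1]$, and it vanishes if $x_c=y_c$.

*Sampling at rate $\rho$* means drawing independent Poisson variables $N_c$ with means $\rho w_c$ and forming

$$g=F(y)+\frac1\rho\sum_cN_c\,D_c(x,y).\tag{3}$$

This is an unbiased estimate of $F(x)$, in the manner of Maurey's empirical method [19]. Put $K=2^{10}k^2r$.

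**Lemma 3.2 (Sampling).** Let $\delta$ be a scale, $\alpha\ge1$ and $d(x,y)\le\alpha\delta$. Let $z$ be any labeling, and sample (3) at rate $\rho=K\alpha/\delta$. With probability at least $0.7$, the following hold for all scales $\tau\ge\delta$:

(a) $H_\tau(g,z)\le2H_\tau(F(x),z)$;

(b) $H_\tau(F(x),\hat g)\le2G_\tau(F(x))$;

(c) $G_\tau(F(x))\le2G_\tau(g)$.

*Proof.* Let $\varepsilon_u$ be the largest entry of $g_u-F(x)_u$ minus the smallest. It is the maximum of $k^2$ variables of the form

$$X=\sum_c(N_c/\rho-w_c)\,d_c,\qquad |d_c|\le2.$$

The contexts with $d_c\ne0$ have total weight at most $r\alpha\delta$. Put $t=16k/\delta$, so that $|td_c/\rho|\le1$. Using $e^\theta-1-\theta\le\theta^2$ for $|\theta|\le1$, we obtain

$$\log\mathbb E\,e^{tX}\le4t^2r\alpha\delta/\rho=1.$$

Hence $\mathbb E\,e^{t\varepsilon_u}\le ek^2\le4^k$. Jensen's inequality gives $\mathbb E\,e^{8\varepsilon_u/\delta}\le2$.

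Fix a scale $\tau\ge\delta$ and positive weights $a_u$. Let $Y=\sum_ua_ue^{2\varepsilon_u/\tau}/\sum_ua_u$ and $p=4\tau/\delta$. By convexity, $\mathbb E\,Y^p\le2$, so $\Pr[Y>2]\le2^{1-p}$. At each scale we apply this to two families of weights:

$$a_u=h_\tau(F(x)_u,z_u)\qquad\text{and}\qquad a_u=\min_a h_\tau(F(x)_u,a).$$

The total failure probability is at most $4(2^{-4}+2^{-8}+2^{-16}+\cdots)<0.3$. Assume that $Y\le2$ in all these cases.

Claim (a) follows from Proposition 3.1(iv) and the first family. For the second family, two applications of (iv) give

$$a_u\le h_\tau(F(x)_u,\hat g_u)\le e^{\varepsilon_u/\tau}h_\tau(g_u,\hat g_u)\le e^{2\varepsilon_u/\tau}a_u.$$

Summation yields (b). The same chain gives $G_\tau(g)\ge\sum_ua_ue^{-\varepsilon_u/\tau}$. By Cauchy–Schwarz,

$$\Big(\sum_ua_u\Big)^2\le G_\tau(g)\sum_ua_ue^{\varepsilon_u/\tau}\le2G_\tau(g)\sum_ua_u,$$

which is (c). ∎

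## 4 The Number of Local Minima

### 4.1 Regular Labelings

The first step holds for arbitrary unary terms.

**Definition 4.1.** A labeling $z$ is *$(\psi,\delta)$-regular* if $H_\tau(F(z),z)\le\psi\tau$ for all scales $\tau\ge\delta$.

Regular labelings have short descriptions. Halving the scale costs only $O(\psi^2)$ bits, because the field at the previous scale predicts the sampled labels well.

**Lemma 4.2 (Packing).** Let the cost vector be dense, $\psi\ge k$ and $\delta$ a scale. Any set $\mathcal R$ of $(\psi,\delta)$-regular labelings with pairwise distances greater than $6\psi\delta$ has size at most $n^{O(\psi^2)}$.

*Proof.* Say that a field $g$ *covers* a set at scale $\tau$ if $H_\tau(g,z)\le2\psi\tau$ for all its members $z$. The zero field covers $\mathcal R$ at scale $2^L$, since $H_\tau(0,z)=n\log k$.

Suppose that $g$ covers $\mathcal R'\subseteq\mathcal R$ at scale $2\tau$, where $\tau\ge\delta$. Put $y=\hat g$. By Proposition 3.1(ii), $d(z,y)\le6\psi\tau$ for all $z\in\mathcal R'$.

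Draw one sample $(N_c)$ at rate $\rho=6K\psi/\tau$, and let $T$ be the union of the contexts with $N_c>0$. Let $g^z$ be the estimate (3) of $F(z)$. It depends on $z$ only through $z_T$.

Fix $z\in\mathcal R'$. By Lemma 3.2(a) and regularity,

$$H_\tau(g^z,z)\le2\psi\tau\tag{4}$$

with probability at least $0.7$. Each node lies in $T$ with probability at most $r\rho$. By Markov's inequality,

$$\sum_{u\in T}h_{2\tau}(g_u,z_u)\le\lambda:=5\cdot r\rho\cdot4\psi\tau=120Kr\psi^2\tag{5}$$

with probability at least $0.8$.

Some sample therefore satisfies (4) and (5) for at least half of $\mathcal R'$. By Proposition 3.1(i), these labelings have at most $e^\lambda$ different restrictions to $T$. Hence a single field $g^z$ covers at least a fraction $e^{-\lambda}/2$ of $\mathcal R'$ at scale $\tau$.

After at most $L$ steps we reach scale $\delta$. A set covered at that scale lies in a ball of radius $3\psi\delta$, so it contains at most one member of $\mathcal R$. Thus $|\mathcal R|\le(2e^\lambda)^L=n^{O(\psi^2)}$. ∎

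### 4.2 Crowded Labelings

From now on,

$$\psi=\lceil90k^{48}\phi\rceil .$$

Let $Z\le k^n$ be the supremum of the expected number of local minima over all $\phi$-smooth models with the given $n,k,r$. We bound the number of irregular local minima in terms of $Z$ itself. This is possible because condition (2) is preserved by translations and mixtures.

**Definition 4.3.** A labeling $z$ is *crowded* at scale $\tau$ if $R_\tau(F(z),z)\le5\psi\tau$ and $G_\tau(F(z))\ge\psi\tau/5$.

**Lemma 4.4.** In a $\phi$-smooth model, the expected number of labelings crowded at scale $\tau$ is at most $Ze^{-3\psi\tau}$.

*Proof.* For fixed $z$, the vectors $F(z)_u$ are independent. Let $p_u(z)$ be the probability that $z_u$ minimizes $F(z)_u$. The expected number of local minima is then $\sum_z\prod_up_u(z)$. We first show that for every $\eta>0$,

$$\sum_z\prod_u\big(p_u(z)+\eta\big)\le(1+k\eta)^nZ.\tag{6}$$

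Modify each $f_u$ independently. With probability $1/(1+k\eta)$, leave it unchanged. For each label $a$, with probability $\eta/(1+k\eta)$, subtract a constant $C$ from $f_u(a)$. The new model is $\phi$-smooth. As $C\to\infty$, its probabilities $p_u(z)$ tend to $(p_u(z)+\eta)/(1+k\eta)$. Its expected number of local minima is at most $Z$, which proves (6).

Now fix $z$ and put $g=F(z)$. The quantity $\exp(45G_\tau(g)-R_\tau(g,z))$ is a product of independent factors $S_u^{45}e^{-\ell_u}$, where

$$S_u=\sum_be^{(\min g_u-g_u(b))/\tau},\qquad \ell_u=\big(g_u(z_u)-\min g_u\big)/\tau.$$

Let $X_u=\sum_{a<b}e^{-|g_u(a)-g_u(b)|/\tau}$. Then $1\le S_u\le\min(k,1+X_u)$ and $e^{-\ell_u}\le[\![\ell_u=0]\!]+X_u$. Therefore

$$S_u^{45}e^{-\ell_u}\le e^{-\ell_u}+S_u^{45}-1\le[\![\ell_u=0]\!]+45k^{45}X_u.$$

By (2), each term of $X_u$ has expectation at most $\frac{2\phi}n\sum_{j\ge0}e^{-j/\tau}\le4\phi\tau/n$. So each factor has expectation at most $p_u(z)+\eta$, with $\eta=90k^{47}\phi\tau/n$. By (6),

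$$\mathbb E\sum_z\exp\big(45G_\tau(F(z))-R_\tau(F(z),z)\big)\le Ze^{kn\eta}\le Ze^{\psi\tau}.$$

Every crowded labeling contributes at least $e^{4\psi\tau}$ to this sum. ∎

**Theorem 4.5.** $Z\le n^{O(\phi^2)}$.

*Proof.* Take an inclusion-maximal set of $(\psi,1)$-regular labelings with pairwise distances greater than $6\psi$. The balls of radius $6\psi$ around its members contain all $(\psi,1)$-regular labelings, and each ball has at most $(nk)^{6\psi}$ elements. By Lemma 4.2, every instance therefore has at most $n^{O(\psi^2)}$ such labelings.

A local minimum that is not $(\psi,1)$-regular has $R_\tau=0$ and $G_\tau>\psi\tau$ at some scale, so it is crowded there. Apply Lemma 4.4 and take the supremum over models:

$$Z\le n^{O(\psi^2)}+Z\sum_\tau e^{-3\psi\tau}\le n^{O(\psi^2)}+Z/2.$$

Since $Z$ is finite, the claim follows. ∎

## 5 Persistency Algorithm

An algorithm that is correct on every input cannot assume that all local minima are regular. It has to establish this before knowing them, which it does one scale at a time.

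### 5.1 Shifts

We first replace sampling by enumeration. Let $\alpha=66\psi$, $q=2Kr\alpha^2$ and $\rho=K\alpha/\delta$. The set $\mathcal S_\delta$ of *shifts* consists of all sums of at most $q$ fields of the form $D_c(x,y)/\rho$, with repetitions allowed.

Each summand is specified by $c$, $x_c$ and $y_c$, so $|\mathcal S_\delta|\le n^{O(\phi^2)}$. The set $\mathcal S_\delta$ does not depend on the unary terms.

**Corollary 5.1.** Let $d(x,y)\le66\psi\delta$ and let $z$ be any labeling. For some $\Delta\in\mathcal S_\delta$, the field $g=F(y)+\Delta$ satisfies (a)–(c) of Lemma 3.2 at all scales $\tau\ge\delta$.

*Proof.* In (3), the sum of $N_c$ over contexts with $x_c\ne y_c$ has mean at most $\rho r\alpha\delta=q/2$. It is at most $q$ with probability at least $1/2$. This event intersects the event of Lemma 3.2. ∎

### 5.2 The Algorithm

**Algorithm 1: Iterative Refinement**

*Input:* a dense cost vector $f$ and a parameter $\phi$. *Output:* all local minima.

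1. Set $\delta:=2^L$, and let $\mathcal L$ contain one arbitrary labeling.
2. If $\delta=1$, go to line 8.
3. *Proposal.* Set $\mathcal C:=\{\hat g\mid g=F(y)+\Delta,\ y\in\mathcal L,\ \Delta\in\mathcal S_\delta\}$.
4. Let $\mathcal A$ consist of all $(z,\Delta)\in\mathcal C\times\mathcal S_\delta$ with $H_\tau(F(z)+\Delta,z)\le5\psi\tau$ for all scales $\tau\ge\delta$.
5. *Verification.* If $G_\delta(F(z)+\Delta)>\psi\delta/4$ for some $(z,\Delta)\in\mathcal A$, go to line 8.
6. *Pruning.* Replace $\mathcal L$ by an inclusion-maximal set of labelings occurring in $\mathcal A$ with pairwise distances greater than $30\psi\delta$.
7. Set $\delta:=\delta/2$ and go to line 2.
8. For each $y\in\mathcal L$ and $\Delta\in\mathcal S_\delta$, enumerate all $x$ with $H_\delta(F(y)+\Delta,x)\le3\psi\delta$. Output those that are local minima.

Exact logarithms are not needed. Each value of $G$ is replaced by a rational upper bound within $1$ of it, and $H$ is computed as this bound plus $R$. The proofs below allow for this error.

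**Lemma 5.2 (Correctness of Algorithm 1).** Whenever line 2 is reached, every local minimum is $(\psi,\delta)$-regular and lies within distance $66\psi\delta$ of $\mathcal L$. The algorithm outputs all local minima.

*Proof.* The invariant holds initially, because a local minimum has $H_\tau(F(x),x)\le n\log k$ and all distances are at most $n$.

Assume the invariant at scale $\delta>1$, and suppose that verification succeeds. Let $x$ be a local minimum, and let $y\in\mathcal L$ be within distance $66\psi\delta$ of it. By part (b) of Corollary 5.1, some $z\in\mathcal C$ satisfies

$$H_\tau(F(x),z)\le2G_\tau(F(x))\le2\psi\tau\qquad(\tau\ge\delta).$$

Proposition 3.1(ii) gives $d(x,z)\le3\psi\delta$.

Apply Corollary 5.1 again, now with $y=z$. Parts (a) and (c) give a shift $\Delta$ with

$$H_\tau(F(z)+\Delta,z)\le4\psi\tau\quad(\tau\ge\delta),\qquad G_\delta(F(x))\le2G_\delta(F(z)+\Delta).$$

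The first inequality puts $(z,\Delta)$ in $\mathcal A$. Since verification succeeded, the second gives $G_\delta(F(x))\le\psi\delta/2$. By Proposition 3.1(iii),

$$H_{\delta/2}(F(x),x)=G_{\delta/2}(F(x))\le\psi\delta/2.$$

So $x$ is $(\psi,\delta/2)$-regular. By maximality, the new list has a member within $30\psi\delta$ of $z$. That member is within $33\psi\delta=66\psi(\delta/2)$ of $x$. This proves the invariant.

Line 8 is entered with the same $\delta$ and $\mathcal L$ as at the last visit to line 2. For every local minimum $x$, part (a) of Corollary 5.1 then gives $y\in\mathcal L$ and $\Delta\in\mathcal S_\delta$ with $H_\delta(F(y)+\Delta,x)\le2\psi\delta$. Hence $x$ is enumerated. ∎

**Lemma 5.3 (Running time of Algorithm 1).** In a $\phi$-smooth model, the expected running time is $n^{O(\phi^2)}$.

*Proof.* If $(z,\Delta)\in\mathcal A$, then $z$ is $(5\psi,\delta)$-regular for the cost vector whose unary terms are shifted by $\Delta$. Apply Lemma 4.2 separately for each shift. After line 6,

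$$|\mathcal L|\le|\mathcal S_\delta|\,n^{O(\psi^2)}=n^{O(\phi^2)}.$$

This bound does not depend on the size of the previous list. Lines 1–7 therefore take time $n^{O(\phi^2)}$ on every input.

In line 8, each pair $(y,\Delta)$ yields at most $e^{3\psi\delta}$ labelings, by Proposition 3.1(i). The constraint bounds a sum of nonnegative node terms, each of which can be made zero. Depth-first search thus lists these labelings with polynomial delay. So line 8 costs $n^{O(\phi^2)}e^{3\psi\delta}$, which is $n^{O(\phi^2)}$ when $\delta=1$.

Line 8 is entered at a scale $\delta>1$ only if verification fails. In that case some $(z,\Delta)$ satisfies

$$R_\delta(F(z)+\Delta,z)\le5\psi\delta,\qquad G_\delta(F(z)+\Delta)\ge\psi\delta/4-1\ge\psi\delta/5.$$

So $z$ is crowded in the model shifted by $\Delta$. The shifts are not random, and each shifted model is $\phi$-smooth. By Lemma 4.4 and Theorem 4.5, failure at scale $\delta$ has probability at most

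$$|\mathcal S_\delta|\,Z\,e^{-3\psi\delta}=n^{O(\phi^2)}e^{-3\psi\delta}.$$

Multiplying by the cost of line 8 and summing over the scales proves the lemma. ∎

Theorem 4.5 and Lemmas 5.2 and 5.3 together prove Theorem 2.3.

### 5.3 Comparison to Previous Work

The method of [1] uses one test labeling and gives up eliminations until its verification succeeds. Algorithm 1 uses polynomially many test labelings and tightens its claim for as long as verification succeeds. From [1] we take the principle that an inexact computation may guide the search, provided a separate test secures correctness.

The algorithm of [12] needs one round of sampling, because its margin assumption leaves no node undecided. Here nodes may remain undecided at every scale. Enumerating shifts through all $L$ scales without pruning would take time $n^{O(\phi^2\log n)}$. Lemma 4.2 is what keeps the list polynomial.

## 6 Lower Bounds

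Both parts of Theorem 2.4 use an energy with $\Theta(\phi^2)$ nearly flat directions.

Let $m$ be a power of 4, and let $B$ be an $m\times m$ orthogonal matrix with entries $\pm1/\sqrt m$, that is, a normalized Hadamard matrix. Take $m$ *left* and $m$ *right* blocks of $2b$ binary nodes each, so that $n=4mb$. The *magnetization* of a block is $\frac1b\sum_u(x_u-\frac12)\in[-1,1]$.

Let $t,s\in\mathbb R^m$ collect the left and right magnetizations. The interaction is

$$-b^2\sqrt m\ t^{\mathsf T}Bs.\tag{7}$$

It is a sum of terms $\pm(x_u-\frac12)(x_v-\frac12)$, so it is dense after adding constants.

*Proof of Theorem 2.4(a).* Put $f_u(0)=0$ and $f_u(1)=b\sqrt m\,\xi_u$, with the $\xi_u$ independent and uniform on $[-1,1]$. The model is $\phi$-smooth for $\phi=2\sqrt m$.

In left block $i$, label 1 is locally optimal exactly when $\xi_u\le(Bs)_i$. In right block $j$ the threshold is $(B^{\mathsf T}t)_j$. If all thresholds lie in $[-1,1]$, the expected number of local minima with magnetizations $(t,s)$ is

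$$\prod_i\Pr\Big[\mathrm{Bin}\big(2b,\tfrac{1+(Bs)_i}2\big)=b(1+t_i)\Big]\ \prod_j\Pr\Big[\mathrm{Bin}\big(2b,\tfrac{1+(B^{\mathsf T}t)_j}2\big)=b(1+s_j)\Big].$$

Fix $m$ and let $b\to\infty$. The grid $(b^{-1}\mathbb Z)^{2m}$ contains $\Omega(b^{3m/2})$ pairs with $\|s\|_2\le\frac14$ and $\|t-Bs\|_2\le b^{-1/2}$. By orthogonality, these pairs also satisfy $\|s-B^{\mathsf T}t\|_2\le b^{-1/2}$.

For such a pair, each binomial has success probability in $[\frac14,\frac34]$ and is evaluated within $\sqrt b$ of its mean. By Stirling's formula, each of the $2m$ factors is $\Omega(b^{-1/2})$. The total is $\Omega(b^{m/2})=\Omega(n^{\phi^2/8})$. ∎

For part (b), we encode a constraint satisfaction problem in the flat directions $s=B^{\mathsf T}t$. The proof is in the appendix.

## 7 Arbitrary Graphs

For unequal interactions, a related argument gives a bound in terms of their Frobenius norm. This norm also controls the error of the mean-field approximation [22].

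**Theorem 7.1.** Consider a pairwise model on any graph, with $0\le f_{uv}\le J_{uv}$. Let the vectors $f_u$ be independent, and let every difference $f_u(a)-f_u(b)$ with $a\ne b$ have density at most $1/\sigma$. Put

$$\kappa=1+\sum_{uv}J_{uv}^2/\sigma^2.$$

Given $\kappa$, a deterministic algorithm running in time $\exp(O(\kappa\log^4n))$ returns a global minimizer with probability at least $0.9$.

For graphs of degree at most $d$ with $J_{uv}\le1$ and $\sigma=d/\phi$, we have $\kappa\le1+\phi^2n/d$. At fixed $\phi$, the time is subexponential once $d/\log^4n\to\infty$. Unlike Algorithm 1, this algorithm does not certify its output. The proof is in the appendix.

## 8 Conclusions and Outlook

In fully connected models, any fixed level of unary noise reduces the expected number of local minima to a polynomial. It also makes complete persistency computable in expected polynomial time, even where LP-based persistency decides nothing. The exponent grows quadratically with the inverse noise level.

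Three questions remain open. The first is whether the factor $\log\phi$ between Theorems 2.3 and 2.4(b) can be removed. The second is whether Theorem 7.1 has an always-correct version with expected time $n^{O(\kappa)}$. The third is whether the verification of §5 can be combined with the efficient pruning of [1] into a practical solver.

## Appendix A: Proofs

### Proof of Theorem 2.4(b)

We use Marx's theorem [20] in the form of [21, Theorem 1.5]:

> Under the exponential time hypothesis there are $c_0>0$ and $\ell_0$ with the following property. For every fixed even $\ell\ge\ell_0$, satisfiability of binary constraints on a 3-regular simple bipartite graph with $\ell$ variables and alphabet size $N$ cannot be decided in time $O(N^{c_0\ell/\log\ell})$.

Its proof is a deterministic reduction, so under rETH it also excludes bounded-error algorithms.

Let $m$ be the largest power of 4 with $6\sqrt m\le\phi$, and put $\ell=m/4$. Take a constraint instance as above, with nonempty relations over the alphabet $\{0,\dots,N-1\}$. By padding the alphabet, we may assume that $N$ is a power of 2 and large compared with $m$. Multiplicative constants below may depend on $m$.

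*A continuous encoding.* Assign one coordinate of $z\in\mathbb R^m$ to each variable and one to each of the $3\ell/2$ edges. Define a set $A_i$ for each coordinate:

- for a variable, $A_i=\{0,\dots,N-1\}$;
- for an edge $vw$, $A_i$ consists of the numbers $a+Na'$ for the allowed pairs $(a,a')$;
- for an unused coordinate, $A_i=\{0\}$.

Between consecutive points $a<a'$ of $A_i$, let $W_i(z)=(z-a)(a'-z)$. Elsewhere let $W_i(z)=\operatorname{dist}(z,A_i)$. Then $W_i\ge\frac12\operatorname{dist}(\cdot,A_i)$, the function $W_i$ is $N^2$-Lipschitz, and $W_i(z)+z^2$ is convex. Put

$$Q(z)=\sum_{vw}(z_{vw}-z_v-Nz_w)^2,\qquad\Phi(z)=Q(z)+\sum_iW_i(z_i).$$

If the instance is satisfiable, $\Phi$ vanishes at an integer point of $[0,N^2]^m$.

Otherwise $\Phi\ge1/(12N)$ everywhere. This is immediate if some $z_i$ is at distance at least $1/(6N)$ from $A_i$. If not, round each $z_i$ to $A_i$. At the rounded point, some linear form in $Q$ is a nonzero integer. Rounding changed that form by at most $(N+2)/(6N)\le\frac12$, so $Q(z)\ge\frac14$.

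*The model.* Use the blocks of §6 with $b=N^{24}$. To (7) add the term

$$b^2\sqrt m\,N^{-9}Q(N^3t).$$

Apart from a constant, it couples only left nodes, with coefficients $O(1/N)$. So the interactions remain dense.

For left block $i$, put $U(\xi)=\xi^2/2+N^{-9}W_i(N^3\xi)$. For right blocks, put $U(\xi)=\xi^2/2$. In both cases $U(\xi)-\xi^2/4$ is convex, and the right derivative satisfies $|U'|\le2$ on $[-1,1]$.

Let the $\xi_u$ be independent and uniform on the multiples of $1/(b\sqrt m)$ in $(-1,1]$. Set $f_u(0)=0$ and $f_u(1)=b\sqrt m\,U'(\xi_u)$. The $2b\sqrt m$ possible values of $f_u(1)$ are at least $\frac12$ apart. A unit interval therefore has probability at most $3/(2b\sqrt m)=6\sqrt m/n$. The model is $\phi$-smooth, and its costs have $O(\log n)$ bits.

*The optimal value.* In a block, let $\xi^*(\theta)$ be the $\lceil b(1+\theta)\rceil$-th smallest sample, for $-1<\theta\le1$. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $0.99$ every block satisfies

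$$\sup_\theta|\xi^*(\theta)-\theta|\le\beta=O(b^{-1/2})=O(N^{-12}).$$

The interactions depend only on the magnetizations. Given the magnetization $\theta_0$ of a block, it is therefore optimal to assign label 1 to its smallest samples. The resulting unary cost is

$$b^2\sqrt m\int_{-1}^{\theta_0}U'(\xi^*(\theta))\,d\theta=b^2\sqrt m\,\big(U(\theta_0)-U(-1)+O(\beta)\big).$$

The error bound holds because $U'$ is monotone and bounded.

Since $B$ is orthogonal, $\frac12\|t\|^2+\frac12\|s\|^2-t^{\mathsf T}Bs=\frac12\|s-B^{\mathsf T}t\|^2$. Hence, for an explicitly computable constant $C$,

$$\frac{\min E_f}{b^2\sqrt m}=C+\min_{t,s}\Big(\tfrac12\|s-B^{\mathsf T}t\|^2+N^{-9}\Phi(N^3t)\Big)+O(N^{-12}),$$

where $t$ and $s$ range over the possible magnetizations.

For an unsatisfiable instance, the inner minimum is at least $N^{-10}/12$. For a satisfiable one, take $t=z/N^3$ with $\Phi(z)=0$, and obtain $s$ by rounding $B^{\mathsf T}t$ to the grid. Both are feasible for large $N$, so the inner minimum is at most $m/b^2$. Thus the optimal energy decides satisfiability.

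We have $n=4mN^{24}$, and the construction takes polynomial time with an absolute exponent. An inference algorithm with running time $O(n^\gamma)$ and success probability $3/4$ would decide the constraint instance with probability at least $0.74$, in time $O(N^{24\gamma+c_1})$ for an absolute constant $c_1$. Under rETH this forces $\gamma=\Omega(\ell/\log\ell)=\Omega(\phi^2/\log\phi)$. ∎

### Proof of Theorem 7.1

Rescale so that $\sigma=1$. We may assume $\kappa\le n$, since otherwise exhaustive search meets the time bound. The global minimizer $x$ is almost surely unique. Let $m_u$ be the difference between the two smallest entries of $F(x)_u$.

*Margins.* We use the isolation argument of [16]. Fix all unary terms except $f_u$ and $f_v$. For each of the $k^2$ values of $(x_u,x_v)$, an optimal completion can then be fixed as well. For a fixed labeling, the events that the two margins are at most $t$ and $t'$ are independent, with probabilities at most $k^2t$ and $k^2t'$. This argument and its one-node version give

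$$\Pr[m_u\le t,\ m_v\le t']\le k^6tt',\qquad\Pr[m_u\le t]\le k^3t.$$

With probability at least $0.95$, all margins are at least $t_0=1/(20k^3n)$. Put $\mu_u=\min(m_u,n)$. On this event,

$$\frac1{\mu_u}=\frac1n+\int_{t_0}^n[\![m_u\le t]\!]\,\frac{dt}{t^2}.$$

So the expectation of $1/(\mu_u\mu_v)$ over this event is $O(\log^2n)$ for $u\ne v$. By Markov's inequality, with probability at least $0.9$ all $\mu_u\ge t_0$ and

$$\sum_{u}\sum_{v\ne u}\frac{J_{uv}^2}{\mu_u\mu_v}\le Y,\tag{8}$$

for an explicit $Y=O(\kappa\log^2n)$. Assume this from now on.

*One refinement step.* For a labeling $y$, let $S=\{v\mid y_v\ne x_v\}$ and $\Psi(y)=\sum_{v\in S}\mu_v$. Put

$$\gamma_v^2=\sum_{u\ne v}J_{uv}^2/\mu_u,\qquad\Gamma=\sum_{v\in S}\gamma_v.$$

By Cauchy–Schwarz and (8), $\Gamma^2\le Y\Psi(y)$.

Let $q=12k^2Y$. For $v\in S$, let $\rho_v$ be the least positive multiple of $1/n$ that is at least $\min(1,q\gamma_v/\Gamma)$, reading $0/0$ as $0$. Include each $v\in S$ in a set $T$ independently with probability $\rho_v$, and form

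$$g=F(y)+\sum_{v\in T}\big(M_{\{v\}}(x)-M_{\{v\}}(y)\big)/\rho_v.$$

Then $\mathbb E\,g=F(x)$ and $\mathbb E|T|\le q+1$. Define $\varepsilon_u$ as in Lemma 3.2. Summing variances over pairs of labels gives

$$\mathbb E\sum_u\frac{\varepsilon_u^2}{\mu_u}\le2k^2\sum_{v\in S}\gamma_v^2\Big(\frac1{\rho_v}-1\Big)\le\frac{2k^2\Gamma^2}q\le\frac{\Psi(y)}6.$$

By Markov's inequality, some $T$ has $|T|\le3(q+1)$ and $\sum_u\varepsilon_u^2/\mu_u\le\Psi(y)/2$. If $\hat g_u\ne x_u$, then $\varepsilon_u\ge\mu_u$. Therefore $\Psi(\hat g)\le\Psi(y)/2$.

*The algorithm.* A step is specified by at most $3(q+1)$ triples $(v,x_v,\rho_v)$, so there are $n^{O(q)}$ possible steps. Initially $\Psi\le n^2$, and $\Psi(y)<t_0$ forces $y=x$. Hence some sequence of $O(\log n)$ steps leads from any starting labeling to $x$.

Try all such sequences and return the best labeling encountered. The time is $n^{O(q\log n)}=\exp(O(\kappa\log^4n))$. ∎
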